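# A Stone–Weierstrass Theorem for the Gradients of Analytic Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) are often fitted to an objective, such as the throughput of a wireless network, and then differentiated. Their approximation theory, however, rests on the Stone–Weierstrass theorem, which controls only function values. In this paper, we prove a first-order version of that theorem. Consider any family of real-analytic networks that is closed under readouts, on a compact semialgebraic domain. A target can be approximated together with its gradient if and only if this is possible on each class of inputs that the family cannot distinguish. The target may be $C^1$, or a minimum of finitely many $C^1$ functions, in which case gradients are compared with nearby subgradients.

For a fixed number of nodes, an analytic non-polynomial activation and unrestricted width, we deduce three results. First, we characterize the targets whose gradients can be approximated at each level of the Weisfeiler–Leman hierarchy. Second, GraphConv networks approximate the max-flow between marked terminals to first order, with no exceptional set of inputs. Third, GNNs of order $d-1$ on complete distance graphs approximate every Euclidean- and permutation-invariant $C^1$ function of a point cloud in $\mathbb R^d$, $d\ge2$, together with its gradient.

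## 1 Introduction

Many design problems are solved by fitting a GNN to an objective and following the gradient of the GNN. Yang, Zou and He [1] deploy wireless relays in this way, with the max-flow of the network as the objective. Learned interatomic potentials obtain forces from an energy by the same operation. Such methods need a model class that can approximate the gradient of the target.

For function values, the picture is complete: a continuous target is a uniform limit of GNNs exactly when it is constant on each class of inputs that they cannot distinguish [2, 3, 4]. For gradients, the classical tool is Nachbin's theorem [5], which requires the model class to separate all points and all tangent vectors. GNNs do neither. The proposition offered in [1] also leaves the question open. It concerns a network averaged over all permutations, it omits a set of small measure, and it assumes a Lipschitz gradient, which the max-flow does not have.

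The difficulty lies in patching local approximations together. A partition of unity multiplies the errors in value by the derivatives of the cutoff functions. These cutoffs must themselves be built from networks, so their derivatives are hard to control where the indistinguishable classes merge or change dimension. To overcome this, we glue two approximations by truncating their difference. The resulting gradient is a convex combination of the two original gradients, however fine the truncation is.

This paper makes the following contributions. The statements on GNNs assume a fixed number of nodes, an analytic non-polynomial activation and unrestricted width.

1. For analytic families closed under readouts, on compact semialgebraic domains, we show that first-order approximation can be decided one indistinguishable class at a time (Theorem 4.1). The targets are minima of finitely many $C^1$ functions.
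2. For GraphConv networks, message passing networks and folklore GNNs of every order, we turn this into an exact criterion in terms of Weisfeiler–Leman (WL) colors (Theorem 5.1). For GraphConv on at least five nodes, it is strictly stronger than the criterion for values (Proposition 3.1).
3. We verify the criterion for the max-flow between marked terminals, including inputs with several minimum cuts (Theorem 5.3).
4. We prove that GNNs of order $d-1$ on complete distance graphs are universal to first order for invariant functions of point clouds in $\mathbb R^d$, $d\ge 2$. Symmetric and degenerate configurations are included (Theorem 5.4).

Section 2 reviews earlier work. Section 3 sets up the problem and rules out the naïve answer. Section 4 proves the general theorem, and Section 5 applies it to GNNs. Section 6 concludes with the limitations.

## 2 Related Works

### 2.1 Approximation by GNNs

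The equivalence between separation and uniform approximation is developed in [2, 3, 4]. Derivatives can be approximated by multi-layer perceptrons (MLPs) [9] and, for functions invariant under a permutation group, by invariant polynomials [10]. In both cases the model class is universal, and the constraints of message passing play no role.

For point clouds, Delle Rose et al. [11] proved that the $(d-1)$-WL test is complete in $\mathbb R^d$, whereas the 1-WL test is incomplete in $\mathbb R^3$ [14]. Uniform approximation of invariant and equivariant functions is studied in [12, 13]. Equivariant universality [12] approximates a force field by a vector-valued network, which need not be the gradient of an energy. Our Lemma 5.5 adapts the reflection argument of [11].

### 2.2 Algebras of Differentiable Functions

Nachbin [5] characterized the dense subalgebras of $C^m$. He later asked whether the closure of a general subalgebra can be described class by class [6]. Theorem 4.1 answers this affirmatively for $m=1$ and analytic algebras.

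The closest earlier results are those of Tougeron [7] and of Bierstone, Milman and Pawłucki [8]. For a semiproper analytic map $\varphi$, they identify the $C^\infty$ closure of the functions $h\circ\varphi$. When the image is compact, [8, Theorem 1.2] also gives an exact representation with $h\in C^k$, provided the target is a formal composite to some sufficiently high order depending on $k$ and $\varphi$. Our theorem needs only first-order information, allows infinitely many generators, and covers nonsmooth targets.

We borrow the use of stratifications from [8]. Our truncation is related to Richberg's gluing by regularized maxima [21]. Our notion of approximation for nonsmooth targets follows Goldstein [19] and Czarnecki and Rifford [20].

### 2.3 Max-Flow and Neural Networks

Hertrich and Sering [15] compute maximum flows exactly by ReLU networks that use an ordering of the nodes. Color refinement preserves the optimal values of linear programs [16] and of max-flow instances [17]. We use their quotient construction to select a minimum cut that GraphConv can represent.

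## 3 Problem Formulation and a Naïve Criterion

### 3.1 Problem Formulation

Let $\Omega\subset\mathbb R^D$ be open. Let $K\subset\Omega$ be compact and semialgebraic, that is, a finite Boolean combination of sets defined by polynomial inequalities. Let $\mathcal N$ be a nonempty family of $C^1$ functions on $\Omega$. We write $\mathcal A$ for the set of functions in $C^1(\Omega)$ that are limits of members of $\mathcal N$ in the seminorm $\max_K(|u|+\|\nabla u\|)$.

We call $\mathcal N$ *closed under readouts* if every polynomial in finitely many of its members lies in $\mathcal A$. Polynomials are $C^1$-dense on boxes, so this implies

$$
\rho(u_1,\dots,u_r)\in\mathcal A\qquad\text{for all }u_1,\dots,u_r\in\mathcal A,\ \rho\in C^1(\mathbb R^r). \tag{1}
$$

Two points of $K$ lie in the same *class* if every member of $\mathcal N$ takes the same value at both. Members of $\mathcal A$ are constant on classes.

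A *target* is a function $f=\min(f_1,\dots,f_m)$ with $f_i\in C^1(\Omega)$. Let $I(x)=\{i:f_i(x)=f(x)\}$. The Clarke subdifferential of $f$ is $\partial f(x)=\operatorname{conv}\{\nabla f_i(x):i\in I(x)\}$. It is also the convex hull of the limits at $x$ of gradients of $f$ [18]. With $B_\epsilon$ the open ball of radius $\epsilon$, put

$$
\partial_\epsilon f(x)=\operatorname{conv}\Big(\bigcup_{x'\in\Omega,\ \|x'-x\|<\epsilon}\partial f(x')\Big)+B_\epsilon .
$$

These sets are convex, and $\{(x,w):w\in\partial_\epsilon f(x)\}$ is open. For fixed $x$, they converge to $\partial f(x)$ in Hausdorff distance as $\epsilon\to0$.

A function $g$ is an *$\epsilon$-fit* of $f$ on $E\subset K$ if

$$
|g(x)-f(x)|<\epsilon\quad\text{and}\quad\nabla g(x)\in\partial_\epsilon f(x)\qquad\text{for all }x\in E .
$$

We call $f$ *approximable to first order* on $E$ if $\mathcal N$ contains an $\epsilon$-fit on $E$ for every $\epsilon>0$. For compact $E$, openness shows that it suffices to find the fits in $\mathcal A$. For $f\in C^1$, this notion is exactly uniform approximation of $f$ and $\nabla f$.

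**Problem 1.** Determine the targets that are approximable to first order on $K$.

Our main examples are GNNs. An input $z=(X,A)$ consists of node features $x_1,\dots,x_n$ and a symmetric matrix $A$ with zero diagonal. A network applies an MLP to the initial features and performs finitely many rounds of one of the following updates. It then sums the features and applies a final MLP.

$$
\begin{aligned}
&(\mathrm G) && h_i\leftarrow\gamma\Big(h_i,\sum_j A_{ij}h_j\Big),\\
&(\mathrm M) && h_i\leftarrow\gamma\Big(h_i,\sum_{j\ne i}\mu(h_i,h_j,A_{ij})\Big),\\
&(\mathrm F_k) && h_a\leftarrow\gamma\Big(h_a,\sum_\ell\mu(h_{a[1\leftarrow\ell]},\dots,h_{a[k\leftarrow\ell]})\Big).
\end{aligned}
$$

Here $\gamma$ and $\mu$ are MLPs that may change between rounds. Type (G) is a stack of the GraphConv layers [22] used in [1], with biases, some of which act nodewise. Type (M) is general message passing, which we regard as having order 1. Type $(\mathrm F_k)$, $k\ge2$, is the folklore GNN of order $k$ [3, 23]. Its features are indexed by $k$-tuples $a$ of nodes, and $a[p\leftarrow\ell]$ has $\ell$ in position $p$. The initial feature of $a$ lists all $x_{a_p}$, $A_{a_pa_q}$ and $\mathbf 1[a_p=a_q]$.

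Throughout, $n$ is fixed, widths are unrestricted, and the activation is real-analytic and not a polynomial, as GELU and tanh are. Such MLPs approximate every $C^1$ map with its derivatives on compact sets [9, Theorem 4.1]. Hence $\mathcal A$ contains every *smooth network*, meaning a network whose MLPs are replaced by arbitrary $C^\infty$ maps. Running networks in parallel then shows that each type is closed under readouts. This remains true when the number of rounds is fixed.

Each type has its own WL test. The color $c^0$ is the initial feature, and $c^{t+1}$ consists of $c^t$ together with:

- for (G), the function $b\mapsto\sum_{j:\,c^t(j)=b}A_{ij}$;
- for (M), the multiset of $(c^t(j),A_{ij})$ over $j\neq i$;
- for $(\mathrm F_k)$, the multiset of $(c^t(a[1\leftarrow\ell]),\dots,c^t(a[k\leftarrow\ell]))$ over $\ell$.

The *color* $c$ is the whole sequence $(c^t)_{t\ge0}$. Two inputs are *WL-equivalent* if their multisets of colors agree in every round. The *color of a pair* $(i,j)$ is $(c(i),c(j))$ for (G), $(c(i),c(j),A_{ij})$ for (M), and $c(i,j,\dots,j)$ for $(\mathrm F_k)$. In the last case, node $i$ has color $c(i,\dots,i)$.

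### 3.2 Naïve Criterion: Separation Alone

One might hope that a smooth target which can be approximated in value can also be approximated in gradient. This fails even for polynomials.

**Proposition 3.1.** *Let $n\ge5$ and $K=\{(X,A):X=0,\ 0\le A_{ij}\le1\}$. There is a polynomial $f$ that is a uniform limit on $K$ of networks of type (G), but is not approximable by them to first order.*

*Proof.* We use Lemma 5.2, whose proof is independent of this one. A partition $P$ of the nodes is *equitable* for $A$ if nodes in the same cell have the same total weight to each cell. The partition into colors is equitable. Let $q_P(A)$ be the squared distance from $A$ to the linear space of matrices for which $P$ is equitable. Let $q=\prod_P q_P$, where $P$ runs over the partitions with between $2$ and $n-1$ cells. Put

$$
d_i=\sum_jA_{ij},\qquad t_i=\sum_jA_{ij}^2,\qquad f=q\sum_i(d_i-\bar d)\,t_i ,
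$$

where a bar denotes the mean over nodes.

If the colors are not all distinct, then $q=0$ or $A$ is regular (all $d_i$ are equal), so $f=0$. If they are all distinct, every WL-equivalent input is a relabeling of $A$. Thus $f$ is constant on classes, and the Stone–Weierstrass theorem gives uniform approximation.

Next, no $q_P$ vanishes identically on the linear space of regular matrices. Take nodes $i\ne j$ in one cell of $P$, and a different cell $S$. If some node $\ell$ lies outside $S\cup\{i,j\}$, use a Hamiltonian cycle containing a path $s,i,j,\ell$ with $s\in S$. Otherwise $|S|\ge3$, and any Hamiltonian cycle containing the edge $ij$ joins some but not all nodes of $S$ to the cell $\{i,j\}$. In both cases $P$ is not equitable for the cycle. Moreover, the sum of the cycles $(1,2,3,\dots,n)$ and $(2,1,3,\dots,n)$ is regular and has $t_1=6$, $t_4=8$.

A generic regular matrix $A^*$ with off-diagonal entries in $(0,1)$ therefore has $q\neq0$ and $t_1\ne t_4$. At $A^*$,

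$$
\partial f/\partial A_{ij}=q(A^*)\,(t_i+t_j-2\bar t\,),
$$

which depends on the pair $\{i,j\}$. All pairs have the same color at $A^*$, so the corresponding derivatives of any network are all equal. ∎

## 4 Theoretic Basis

### 4.1 Theoretic Analysis

The obstruction in Proposition 3.1 is visible on a single class. Our main result states that, for analytic families, every obstruction is.

**Theorem 4.1.** *Let $\mathcal N$ be a family of real-analytic functions on $\Omega$ that is closed under readouts, and let $K\subset\Omega$ be compact and semialgebraic. Let $f$ be a minimum of finitely many functions in $C^1(\Omega)$. Then $f$ is approximable to first order on $K$ if and only if it is approximable to first order on each class.*

Analyticity enters only through the following lemma.

**Lemma 4.2.** *Under these assumptions, there is a map $\varphi=(\varphi_1,\dots,\varphi_N)$, with $\varphi_j\in\mathcal N$, whose level sets in $K$ are the classes. Moreover, for every nonempty closed set $Z\subset Y:=\varphi(K)$, there are an open set $W\subset\mathbb R^N$ meeting $Z$ and a $C^1$ map $s:W\to K$ with $\varphi(s(y))=y$ for all $y\in Z\cap W$.*

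*Proof.* The ring of germs of real-analytic functions along a compact semianalytic set is Noetherian [24]. Apply this to $K\times K$. The ideal generated by the functions $g(x)-g(x')$, $g\in\mathcal N$, is generated by finitely many of them. These give $\varphi$.

We now use Hardt's stratification theorem, as stated in [8, Theorem 4.1 and Remark 4.4]. It partitions $Y$ into finitely many analytic submanifolds, called strata, with two properties. The frontier of each stratum is a union of strata of smaller dimension. On each stratum, $\varphi|_K$ has an analytic right inverse.

Let $T$ have the largest dimension among the strata that meet $Z$, and take $y\in T\cap Z$. Any other stratum whose closure contains $y$ has larger dimension, so it misses $Z$. Hence $Z\subset T$ near $y$. Compose the right inverse on $T$ with a smooth retraction of a small neighborhood $W$ of $y$ into $T$. ∎

*Proof of Theorem 4.1.* Necessity is clear. For sufficiency, note that the hypothesis makes $f$ constant on classes. Since $K$ is compact, every continuous function that is constant on classes descends to a continuous function on $Y$.

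Fix $\epsilon>0$ and abbreviate $\mathcal D(x)=\partial_\epsilon f(x)$. For $Q\subset\mathbb R^N$, write $\widehat Q=K\cap\varphi^{-1}(Q)$. Call a relatively open set $U\subset Y$ *good* if, for every compact $Q\subset U$ and every $\eta>0$, some $g\in\mathcal A$ satisfies

$$
|g-f|<\eta\quad\text{and}\quad\nabla g\in\mathcal D+B_\eta\qquad\text{on }\widehat Q. \tag{2}
$$

It suffices to show that $Y$ is good, because $\eta=\epsilon$ then gives a $2\epsilon$-fit on $K$.

**Step 1: A union of good sets is good.** Let $Q$ be a compact subset of the union. Choose finitely many smooth, compactly supported functions $\chi_j\ge0$ on $\mathbb R^N$ whose sum is $1$ near $Q$, such that each $Q_j=Y\cap\operatorname{supp}\chi_j$ lies in one good set. Take $g_j$ satisfying (2) on $\widehat Q_j$ with accuracy $\delta$. By (1), $g=\sum_j(\chi_j\circ\varphi)g_j$ lies in $\mathcal A$. On $\widehat Q$ we have $|g-f|<\delta$ and

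$$
\nabla g=\sum_j(\chi_j\circ\varphi)\nabla g_j+\sum_j(g_j-f)\nabla(\chi_j\circ\varphi).
$$

The first sum lies in the convex set $\mathcal D+B_\delta$. The second is $O(\delta)$, since the $\chi_j$ were chosen before $\delta$. A small $\delta$ gives (2).

Let $U$ be the largest good set, possibly empty, and suppose that $Z=Y\setminus U$ is nonempty. We will find a good set that meets $Z$, which is a contradiction.

**Step 2: An exact fit over a piece of $Z$.** Take $W$ and $s$ from Lemma 4.2. Choose $y_0\in Z\cap W$ so that $I=I(s(y_0))$ has the smallest possible size. For $y$ near $y_0$ we have $I(s(y))\subset I$. After shrinking $W$ around $y_0$, minimality therefore gives

$$
I(s(y))=I\qquad\text{for all }y\in Z\cap W. \tag{3}
$$

Let $x_0=s(y_0)$, let $F$ be its class, and put $M=\|Ds(y_0)\|\max_K\|D\varphi\|$.

By hypothesis, $\mathcal N$ contains an $\epsilon'$-fit $G$ on $F$ for any $\epsilon'\le\epsilon/2$. If $\epsilon'$ is small enough, there is a convex combination $f_\lambda=\sum_{i\in I}\lambda_if_i$ with

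$$
M\,\|\nabla f_\lambda(x_0)-\nabla G(x_0)\|<\epsilon/2. \tag{4}
$$

Shrinking $W$ again, choose $\rho\in C^1(\mathbb R^N)$ equal to $(f_\lambda-G)\circ s$ on $W$. Set $g_0=G+\rho\circ\varphi\in\mathcal A$.

If $x\in K$ and $y=\varphi(x)\in Z\cap W$, then $x$ and $s(y)$ lie in the same class. Thus $G(x)=G(s(y))$, and (3) yields

$$
g_0(x)=f_\lambda(s(y))=f(s(y))=f(x). \tag{5}
$$

On $F$, the chain rule and (4) give $\|\nabla g_0-\nabla G\|<\epsilon/2$, so $\nabla g_0\in\mathcal D$ there. The set of points of $K$ where this inclusion fails is compact, and its image under $\varphi$ misses $y_0$. After shrinking $W$ once more,

$$
\nabla g_0\in\mathcal D\qquad\text{on }\widehat W. \tag{6}
$$

**Step 3: $Y\cap W$ is good.** Let $Q\subset Y\cap W$ be compact, let $\eta>0$, and put $\delta=\eta/5$. Write $f-g_0=u\circ\varphi$ on $K$, with $u$ continuous on $Y$. By (5), the compact set $Q_1=\{y\in Q:|u(y)|\ge\delta\}$ misses $Z$, so it lies in $U$. Choose $g_1\in\mathcal A$ satisfying (2) on $\widehat Q_1$ with accuracy $\delta$.

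Let $\chi\in C^\infty(\mathbb R^N)$ vanish near $\{y\in Q:|u(y)|\le\delta\}$ and equal $1$ near $\{y\in Q:|u(y)|\ge2\delta\}$. Let $\tau\in C^1(\mathbb R)$ satisfy

$$
0\le\tau'\le1,\qquad\tau=0\text{ on }[-3\delta,3\delta],\qquad|\tau(t)-t|\le4\delta .
$$

Define

$$
g=g_0+(\chi\circ\varphi)\,\tau(g_1-g_0)\in\mathcal A .
$$

Take $x\in\widehat Q$ and $y=\varphi(x)$.

Suppose first that $|u(y)|\le2\delta$. If $|u(y)|\le\delta$, then $\chi\circ\varphi$ vanishes near $x$. Otherwise $y\in Q_1$ and $|g_1(x)-g_0(x)|<3\delta$, so $\tau(g_1-g_0)$ vanishes near $x$. In both cases $g=g_0$ near $x$. Hence $|g(x)-f(x)|\le2\delta$, and $\nabla g(x)\in\mathcal D(x)$ by (6).

Suppose now that $|u(y)|\ge2\delta$. Then $g=g_0+\tau(g_1-g_0)$ near $x$. At $x$ we get $|g-f|\le4\delta+|g_1-f|<\eta$ and, with $\theta=\tau'(g_1-g_0)\in[0,1]$,

$$
\nabla g=(1-\theta)\nabla g_0+\theta\nabla g_1\in\mathcal D+B_\delta .
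$$

Thus (2) holds on $\widehat Q$. The set $Y\cap W$ is good and contains $y_0\in Z$, which is the desired contradiction. ∎

### 4.2 Examples

Two examples delimit the theorem. The first is based on Whitney's function that is nonconstant on an arc of critical points [25].

**Example 1 (analytic cannot be replaced by smooth).** Let $\kappa:[0,1]\to\mathbb R^2$ be the von Koch curve, so that $\|\kappa(s)-\kappa(t)\|\asymp|s-t|^\alpha$ with $\alpha=\log3/\log4$. Let $K$ be a square containing it. Whitney's extension theorem gives $f\in C^1(\mathbb R^2)$ with $f(\kappa(t))=t$ and $\nabla f(\kappa(t))=0$.

Obtain $E$ from $[0,1]$ by removing disjoint open intervals $(s_j,t_j)$ with dense union and $\sum_j(t_j-s_j)^\alpha<1$. Let $\mathcal N$ be the algebra of smooth functions that are constant near each point of $\kappa(E)$. Since $\kappa(E)$ is compact and totally disconnected, the classes are single points. At each point, some member of $\mathcal N$ has the same value and gradient as $f$. However, the functional

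$$
\Lambda(g)=g(\kappa(1))-g(\kappa(0))-\sum_j\big[g(\kappa(t_j))-g(\kappa(s_j))\big]
$$

is bounded on $C^1(K)$. It vanishes on $\mathcal N$, because after finitely many removals $g\circ\kappa$ is constant on each remaining interval. Yet $\Lambda(f)=1-\sum_j(t_j-s_j)>0$.

**Example 2 (gradients cannot be replaced by Hessians).** Put $\psi_1(x,y)=(x,y^3)$, $\psi_2(x,y)=(x^6,x^3y)$, $\psi_3=-\psi_1$ and $\psi_4=-\psi_2$. Let $K=[0,1]^2\times[1,4]$. Let $\mathcal N$ be the algebra of polynomials $g(x,y,z)$ such that $g(\cdot,\cdot,j)=h\circ\psi_j$ for $j=1,\dots,4$ and some polynomial $h(u,v)$. Choose polynomials $L_j(z)$ such that $L_j-\mathbf 1[j=l]$ has a zero of order at least three at each $l\in\{1,2,3,4\}$. Set $f=L_1y^3+L_2x^3y$.

On each class, a member of $\mathcal N$ matches $f$ up to second derivatives. Off the four slices, the classes are points, and a multiple of $\prod_j(z-j)$ works. On the slices, a class consists of the points with a common image $(u,v)$. If this image is a nonzero point of the closed first quadrant, use the second coordinate of $\sum_jL_j\psi_j$. Otherwise use $0$.

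Suppose that $h\circ\psi_1$ and $h\circ\psi_2$ have $C^2$ norm at most $1$ on $[0,1]^2$. Then $|h_{uu}|\le1$ on the square. Also, $|h_v|\le u^{-1/2}$ and $|h_{vv}|\le1/u$ for $0<u\le1$ and $0\le v\le\sqrt u$. Put $a(u)=h_v(u,0)$ and $b(t)=2a(t)-a(2t)$. For $t\le1/4$, replacing $h_v$ by a difference quotient with step $v=t^{3/2}$ gives

$$
b(t)-b(2t)=2a(t)-3a(2t)+a(4t)=O(t^2/v+v/t)=O(\sqrt t\,).
$$

Since $b(1/2)=O(1)$, summing over dyadic $t$ bounds $|h_v(0,0)|$ by an absolute constant.

Now let members of $\mathcal N$ converge to $f$ in $C^2(K)$, with associated polynomials $h$. The rescaled bound, applied to $h-v$, gives $h_v(0,0)\to1$. Applied to $h(-u,-v)$, it gives $h_v(0,0)\to0$. This is impossible.

## 5 Application to GNNs

### 5.1 A Weisfeiler–Leman Criterion for Gradients

Let $F$ be a set of WL-equivalent inputs. A field $w:F\to\mathbb R^D$ is *color-determined* if its component along $x_i$ depends only on the color of $i$, and its component along $A_{ij}$ depends only on the color of $(i,j)$. The rule must be the same for all inputs in $F$. These fields form a finite-dimensional space.

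**Theorem 5.1.** *Fix one of the types (G), (M), $(\mathrm F_k)$, with an analytic non-polynomial activation, and a compact semialgebraic set $K$ of inputs on $n$ nodes. A target $f$ is approximable to first order on $K$ if and only if, on each WL-equivalence class $F\subset K$,*

1. *$f$ is constant, and*
2. *some color-determined field $w$ satisfies $w(z)\in\partial f(z)$ for all $z\in F$.*

*If the color partition of every input in $K$ is stable after $T$ rounds, networks with $T+1$ rounds suffice.*

For $f\in C^1$, the criterion says that the WL test determines both $f$ and $\nabla f$.

**Lemma 5.2.** *In this setting, the classes of $\mathcal N$ are the WL-equivalence classes in $K$. On each of them, the gradient of every network is color-determined, and every color-determined field is the gradient of a smooth network. These statements also hold for networks with $T+1$ rounds.*

*Proof.* The features after round $t$ are functions of $c^t$, so networks are constant on WL-equivalence classes. If two inputs in $K$ have the same multiset of colors $c^{T+1}$, then $c^T$ determines $c^{T+1}$ by the same rule in both. By induction it determines all later colors, and the inputs are WL-equivalent.

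*Encoding the colors.* Let $E$ be a union of finitely many WL-equivalence classes. Only finitely many colors occur on $E$. We claim that, for each $t$, some smooth network has the following property: near each $z\in E$, its features after round $t$ are constant and equal to the one-hot codes of the colors $c^t$ at $z$.

For $t=0$, apply a smooth map that is constant near each initial feature. For the inductive step in (G), the old code and the aggregate of the old codes take finitely many values on $E$, and these values correspond to the colors $c^{t+1}$. In (M) and $(\mathrm F_k)$, the same holds if $\mu$ is a locally constant one-hot code of its arguments. We then choose $\gamma$ to be constant near each such value. This proves the claim. Summing the codes after round $T+1$ separates any two inequivalent inputs.

*Realizing a field.* Let $w$ be color-determined on $F$, with rule $\alpha$ for nodes and $\beta$ for pairs. Carry the initial features in extra channels. Using the codes of $c^T$ and one more round, a smooth network computes

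$$
\sum_i\langle\alpha(\text{color of }i),x_i\rangle+\frac12\sum_{i\ne j}\beta(\text{color of }(i,j))\,A_{ij} \tag{7}
$$

near each $z\in F$, with the colors frozen at their values at $z$. Its gradient on $F$ is $w$.

*Backpropagation.* Call the derivative of the output with respect to a feature its *adjoint*. We show by downward induction on the round that, on $F$, adjoints are functions of the color. This holds after the last round, because the pooled vector is constant on $F$.

In (G) and (M), the chain rule expresses the adjoint of node $i$ through its own data and a sum over $j$. The summands have the form $A_{ij}\psi(c(j))$ and $\psi(c(i),c(j),A_{ij})$, respectively. Such sums are determined by $c(i)$. The derivative along $A_{ij}$ involves only the data of $i$ and $j$ and, in (M), the number $A_{ij}$.

For $(\mathrm F_k)$, regard the finitely many input values on $F$ as relation symbols. Two $k$-tuples have the same color exactly when they satisfy the same formulas of first-order logic with counting and $k+1$ variables [26]. This has two consequences.

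- **(L1)** The color of $a$ determines the number of nodes $\ell$ for which prescribed $k$-tuples, formed from entries of $(a,\ell)$, have prescribed colors.
- **(L2)** The color of a node or pair determines how many $k$-tuples of each color contain it in prescribed positions.

The feature of $a$ enters the update of $a[p\leftarrow\ell]$ through the summand with index $a_p$. Its adjoint is therefore its own term plus a sum over $p$ and $\ell$ of terms that depend only on colors of tuples formed from $(a,\ell)$. By (L1), it is determined by $c(a)$. The derivative along an input coordinate is a sum of initial adjoints over the tuples containing the relevant node or pair, and (L2) applies. ∎

*Proof of Theorem 5.1.* Suppose that the two conditions hold. Adding a constant to (7) gives a member of $\mathcal A$ that is an $\epsilon$-fit on $F$ for every $\epsilon$. Theorem 4.1 applies.

Conversely, take $\epsilon$-fits with $\epsilon\to0$. They force $f$ to be constant on $F$. Their gradients on $F$ are eventually bounded in the finite-dimensional space of color-determined fields. Any subsequential limit satisfies condition 2. ∎

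### 5.2 Max-Flow Learning with GraphConv

Let node $1$ be the source and node $n$ the destination. For a node set $S$ containing $1$ but not $n$, put $C_S=\sum_{i\in S,j\notin S}A_{ij}$. The throughput is $C=\min_SC_S$. We say that the terminals are *marked* on $K$ if $x_1$ and $x_n$ are two fixed distinct vectors that no other node carries. The features used in [1] have this property.

**Theorem 5.3.** *Let $K$ be a compact semialgebraic set of inputs with $A_{ij}\ge0$ and marked terminals, and fix an analytic non-polynomial activation. For every $\epsilon>0$, there is a network $g$ of type (G) with at most $n$ rounds such that, for all $z\in K$,*

$$
|g(z)-C(z)|<\epsilon,\qquad
\operatorname{dist}\Big(\nabla g(z),\ \operatorname{conv}\{\nabla C_S:\ C_S(z)\le C(z)+\epsilon\}\Big)<\epsilon .
$$

*If the node features are pairwise distinct throughout $K$, one round suffices.*

*Proof.* Fix a WL-equivalence class $F$. As in [16, 17], form the quotient graph on the colors, with capacities $\bar A_{ab}=\sum_{i\in a,j\in b}A_{ij}$ for $a\neq b$. It is the same for all $z\in F$, and each terminal has a color of its own. Take a maximum flow $\Phi_{ab}=-\Phi_{ba}$ and a minimum cut of this quotient.

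Given $z\in F$, send $\Phi_{ab}A_{ij}/\bar A_{ab}$ from $i\in a$ to $j\in b$, and send nothing if $a=b$ or $\bar A_{ab}=0$. This respects the capacities. Since $\sum_{j\in b}A_{ij}=\bar A_{ab}/|a|$, the net outflow at $i\in a$ is $\sum_b\Phi_{ab}/|a|$. We therefore obtain a flow in $z$ with the same value as $\Phi$.

The quotient cut lifts to a cut $S$ of $z$ with that capacity, so $S$ is a minimum cut. Hence $C$ is constant on $F$, and $\nabla C_S\in\partial C(z)$ defines a color-determined field. Theorem 5.1 applies with $T=n-1$, or with $T=0$ if the features are distinct.

Finally, a cut that is minimum at some input within $\epsilon'$ of $z$ has capacity at most $C(z)+2n\epsilon'$ at $z$. An $\epsilon/(2n)$-fit therefore has the stated properties. ∎

The network in Theorem 5.3 depends only on $K$ and $\epsilon$. It thus serves every $C^1$ channel model $\xi\mapsto z(\xi)\in K$, where $\xi$ lists the relay positions. Suppose that $\|Dz(\xi)\|\le L$, and that a unit direction increases every cut within $\epsilon$ of the minimum at rate at least $r$. By the chain rule, it increases $g(z(\xi))$ at rate at least $r-L\epsilon$. So if $r>L\epsilon$, the deployment is not a stationary point of the surrogate, even when several minimum cuts are tied.

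### 5.3 Gradients from Distances Alone

Let $\xi=(\xi_1,\dots,\xi_n)\in(\mathbb R^d)^n$. Fix node labels $x_i$, such as roles in a wireless network or chemical elements, and give the GNN the matrix $A_{ij}=\|\xi_i-\xi_j\|^2$. A set or function is *invariant* if it is preserved by all Euclidean isometries, including reflections, and by all label-preserving permutations.

**Theorem 5.4.** *Use type (M) if $d=2$ and type $(\mathrm F_{d-1})$ if $d\ge3$, with an analytic non-polynomial activation. Every invariant target on an invariant open set $\Omega\subset(\mathbb R^d)^n$ is approximable to first order, as a function of $\xi$, on every compact subset of $\Omega$.*

For $d=3$, type (M) does not suffice even for values [14]. The proof repeatedly uses the following *reflection principle*. Let a finitely supported signed measure on the circle vanish on a closed arc of positive length. If it is even or odd under the reflection through each endpoint, then it is zero, because the successive reflections of the arc cover the circle.

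**Lemma 5.5.** *Let $(y_i)$ and $(y'_i)$ be colored $n$-tuples of vectors in a Euclidean plane, with the same set of colors. Suppose that any two nodes of equal color, in the same tuple or not, have the same norm and the same multiset of pairs (color of $j$, inner product with the $j$-th vector of their tuple).*

*(a) If $i$ and $i'$ have the same color, an orthogonal map and a color-preserving relabeling carry $(y,i)$ to $(y',i')$.*

*(b) Suppose that $y$ spans the plane, and that the nonzero vectors $y_p,y_q$ form the smallest positive angle in $y$. Then such a map carries $(y,p,q)$ to $(y',p',q')$ whenever the two pairs have the same colors and inner product.*

*Proof.* The two tuples have the same color multiplicities and the same set of angles. For (b), apply an orthogonal map so that $y'_{p'}=y_p$ and $y'_{q'}=y_q$. For each color of nonzero norm, subtract the counting measures of its directions in the two tuples. By hypothesis, the difference is odd under the reflections through $y_p$ and $y_q$. It vanishes strictly between these directions by minimality, and at the endpoints by oddness. It is therefore zero, so the colored multisets of vectors agree. Coincident nodes of equal color are interchangeable, which proves (b).

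For (a), suppose first that $y$ lies on a line through the origin. Then so does $y'$. Unless all vectors vanish, the inner products with one nonzero vector determine all coordinates, and we take that vector to be $y_i$ if $y_i\neq0$.

Otherwise, (b) lets us assume $y'=y$. It also shows that the color classes of $p$ and $q$ are orbits of the color-preserving symmetry group. Let $O$ be an orbit inside a color class of nonzero norm. Count in two ways the pairs at angle $\theta$ between $O$ and the color class of $p$. This shows that the proportion of $O$ at angle $\theta$ from $y_p$ depends only on the color of $O$. The same holds for $q$.

For two orbits of the same color, the difference of their normalized direction measures is thus odd under both reflections, and it vanishes as before. The two orbits then share a vector, so they coincide. Color classes of norm zero are clearly orbits. ∎

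*Proof of Theorem 5.4.* Enlarge the compact set to a finite union $K\subset\Omega$ of closed boxes. As functions of $\xi$, the networks are analytic and closed under readouts. Let $y_i$ be $\xi_i$ minus the centroid. Since

$$
\|y_i\|^2=\frac1n\sum_jA_{ij}-\frac1{2n^2}\sum_{j,\ell}A_{j\ell},
$$

the color of $(i,j)$ determines $\|y_i\|$, $\|y_j\|$ and $\langle y_i,y_j\rangle$ within a WL-equivalence class.

**Step 1: Colors and orbits.** For $d=2$, Lemma 5.5 applies directly. It shows that equivalent clouds are congruent, and that the color classes of nodes are orbits of the symmetry group of the cloud.

For $d\ge3$, let $(i,j)$ and $(i',j')$ have the same color in equivalent clouds, with $y_i\ne0$. Choose $a=(a_1,\dots,a_{d-2})$, with $a_1=i$, whose vectors span a subspace $H$ of dimension $\min(d-2,\operatorname{rank}y)$. By (L2), there is $a'$ with $a'_1=i'$ and $c(a',j')=c(a,j)$. After an orthogonal map, $y'_{a'_p}=y_{a_p}$ for all $p$.

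Recolor each node $\ell$ by $c(a,\ell)$ in the first cloud and by $c(a',\ell)$ in the second. By (L1), the new colors have the same multiplicities in both. Each determines the projection of the node onto $H$ and the norm of its projection onto $H^\perp$. If $\dim H<d-2$, the latter projections vanish, and we match nodes by color. Otherwise $H^\perp$ is a plane, and by (L1) the projections satisfy Lemma 5.5. In both cases we obtain a congruence sending $j$ to $j'$. It sends $i$ to $i'$, because colors record equalities between entries.

Thus equivalent clouds are congruent, the case $y=0$ being trivial. Also, every pair color with $y_i\neq0$ is a single orbit.

**Step 2: Reduction to infinitesimal rigidity.** Fix a cloud, translated so that $\xi=y$. Let $\Gamma$ be the compact group of pairs $(R,\pi)$, with $R$ orthogonal and $\pi$ label-preserving, such that $y_{\pi(i)}=Ry_i$. A *rigid motion* is a velocity field $(Sy_i+v)_i$ with $S$ skew-symmetric.

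At points of differentiability, $\nabla f$ is orthogonal to the rigid motions. Passing to limits, so is every element of $\partial f(y)$. Averaging over $\Gamma$ gives an element $w\in\partial f(y)$ that is fixed by $\Gamma$.

For each pair color, take the gradient in $\xi$ of the sum of $A_{ij}$ over the pairs of that color. Let $\mathcal S$ be the span of these gradients. If $w\in\mathcal S$, then (7) and an added constant give a smooth network with value $f(y)$ and gradient $w$ at $y$. By invariance and Step 1, it is an exact fit on the whole class, and Theorem 4.1 finishes the proof.

Let $V$ be the component of $w$ orthogonal to $\mathcal S$. Like $w$ and the elements of $\mathcal S$, it is fixed by $\Gamma$ and orthogonal to rigid motions. It therefore suffices to show that $V$ is a rigid motion. Put

$$
\delta_{ij}=\langle y_i-y_j,V_i-V_j\rangle .
$$

These numbers are $\Gamma$-invariant and sum to zero over each pair color. Hence they vanish on every pair color that is a single orbit. Since $\sum_iy_i=\sum_iV_i=0$, we also have

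$$
\sum_j\delta_{ij}=n\langle y_i,V_i\rangle+\sum_j\langle y_j,V_j\rangle. \tag{8}
$$

If all the row sums in (8) vanish, summing over $i$ shows that $\langle y_i,V_i\rangle=0$ for every $i$.

**Step 3: All $\delta_{ij}$ vanish.** This is trivial when $y_i=y_j=0$. For $d\ge3$, the other cases follow from Step 1 and the symmetry of $\delta$.

Let $d=2$. If exactly one of $y_i,y_j$ is zero, the pair color is a single orbit, since node colors are orbits and coincident nodes of equal color can be swapped. Next, the row sums in (8) are constant on each node color and add up to zero over it. They therefore vanish. For $y_i\ne0$ we can thus write $V_i=\omega_iJy_i$, where $J$ is the rotation by a right angle. For nonzero $y_i,y_j$,

$$
\delta_{ij}=(\omega_j-\omega_i)\langle Jy_i,y_j\rangle. \tag{9}
$$

This vanishes if the cloud is collinear.

Otherwise let $y_p,y_q$ form the smallest positive angle. By Lemma 5.5(b), the color of any pair forming this angle is a single orbit. Hence all nodes on the two open rays through $y_p$ and $y_q$ share one value $\omega$. For a color $b$ of nonzero norm, let $\nu_b$ place mass $\omega_j-\omega$ at the direction of $y_j$ for each $j$ of color $b$. It vanishes on the closed arc between the two rays.

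The color class of $p$ is an orbit. For $0<\theta<\pi$, the sum of $\delta_{pj}$ over the nodes $j$ of color $b$ at angle $\theta$ from $y_p$ is therefore zero. By (9), $\nu_b$ has equal masses at the signed angles $\pm\theta$. So it is even under the reflection through $y_p$, and likewise through $y_q$. The reflection principle gives $\nu_b=0$.

Nodes of the same color and direction coincide, and they have equal $\omega_j$ because $\Gamma$ swaps them. Hence $\omega_j=\omega$ for all nonzero $y_j$, and (9) vanishes.

**Step 4: $V$ is a rigid motion.** From $\delta=0$ and (8), we get $\langle y_i,V_j\rangle=-\langle V_i,y_j\rangle$ for all $i,j$. Each $V_i$ lies in the span of the $y_j$, because the reflection in that span belongs to $\Gamma$. Consequently $\sum_jt_jy_j=0$ implies $\sum_jt_jV_j=0$. The rule $y_j\mapsto V_j$ thus defines a skew-symmetric linear map on the span, which we extend by zero. So $V$ is a rigid motion, and hence $V=0$. ∎

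## 6 Conclusion

We proved that, for analytic families closed under readouts on compact semialgebraic domains, first-order approximation of minima of finitely many $C^1$ functions is decided on the classes of indistinguishable inputs. For GNNs with analytic non-polynomial activations, this gave an exact WL criterion. It showed that GraphConv networks can supply the throughput gradients used for node deployment in [1]. It also showed that distance-based GNNs of order $d-1$ approximate invariant energies together with their forces.

These results have limitations. They concern a fixed number of nodes, give no bound on the width, and do not cover ReLU activations. They establish that suitable networks exist, but not that training on function values alone finds them. Quantitative rates and training guarantees are left for future work.
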